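\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[square,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Sharp Distribution-Free Price of Not Knowing the Shift \\ in Test-Time Adaptation of Batch Normalization Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best weight for blending a Batch Normalization mean from $n$ training samples with one from $m$ test samples depends on the unknown distribution shift.
This study determines how closely any data-driven rule can approach the mean-squared error of that oracle blend when only the variances are restricted.
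For unit variances, the minimax ratio of the two errors is asymptotic to
\[
2\ln(n/m)\cdot\frac{\sinh h}{h}\cdot\frac{(m-1)^{2-2/m}}{m^2},
\qquad\text{where}\quad h\tanh\frac h2=\frac{\ln(n/m)}{m},
\]
as $n/m\to\infty$, uniformly in the batch size and the dimension.
The Gaussian value $2\ln(n/m)$ therefore holds exactly when $m\gg\ln(n/m)$, and for a fixed batch size the ratio grows like $n^{1/m}$.
We also find the sharp constant when the variances are only known to lie in an interval.
The lower bound is attained by an explicit weight computed from the two means and the test batch variance.
Exact knowledge of the skewness does not lower it, whereas a rule that sees only the mean of the test batch cannot improve on discarding the training data.
\end{abstract}

\section{Introduction}
A Batch Normalization (BN) layer~\citep{ioffe} centers its input with a mean stored during training.
Under distribution shift this mean is biased, and test-time adaptation (TTA) commonly replaces it by a convex combination of the training mean and the mean of the test batch~\citep{schneider,lim}.
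Kimura~\citep{kimura} derives a weight for this combination from bias, variance and skewness, and bounds the risk of the adapted model.
That weight contains the true shift of the mean, which is unknown at test time.
We ask how much of its performance can be attained from data, and which statistics of the batch are needed to attain it.
Our criterion is the worst-case ratio of the mean-squared error of a rule to that of the oracle blend, which we call the \emph{price} of the rule.

For a scalar Gaussian mean with known variances, ratios of this kind are well understood.
With $n$ training and $m$ test samples they grow like $2\ln(n/m)$, and soft thresholding attains this value~\citep{bickel,donoho,armstrong}.
For sub-Gaussian estimators, Chakraborty and Maity~\citep{chakraborty} find that adapting to the bias of a single source costs at most a polylogarithmic factor.
BN, however, combines a very large training set with a small test batch of possibly very skewed activations.
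Matching the oracle then requires control of events of probability about $m/n$, for which a normal approximation based on $m$ samples may be useless.

In this study, we determine the minimax price, including its leading constant, without any assumption on the shape of the distributions.
Its order is $m\{(n/m)^{1/m}-1\}$.
To our knowledge, neither the constant nor this interpolation between linear and logarithmic growth was known.
The lower bound applies a constrained risk argument, in the tradition of Brown and Low~\citep{brown}, to the extremal two-point laws of Nishiyama and Sason~\citep{nishiyama}.
The matching upper bound rests on a dimension-free joint deviation inequality for the batch mean and the batch variance.
Section~\ref{sec:comparison} compares the results with recent work on heavy-tailed estimation.

\subsection{Practical Relevance of the Bounds}
Theorem~\ref{thm:lower} limits every method of estimating the adapted mean, including plug-in weights, Edgeworth or saddlepoint corrections, and one-step M-estimators.
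Theorem~\ref{thm:upper} reaches this limit using only quantities that a BN layer already computes.
Corollary~\ref{cor:regimes} identifies $\ln(n/m)$ as the batch size below which the price ceases to be logarithmic.
Propositions~\ref{prp:mean_only} and~\ref{prp:moments} show that the batch variance cannot be dropped, and that a bound on the kurtosis does not remove the polynomial growth.

\section{Preliminary}
Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be independent random vectors in $\mathbb{R}^d$, with $n>m\ge1$.
Write $\mu_P,\mu_Q$ for the means, $\Delta_\mu=\mu_Q-\mu_P$ for the shift, and $\sigma_P^2=\E\|X_1-\mu_P\|^2$, $\sigma_Q^2=\E\|Y_1-\mu_Q\|^2$ for the variances.
The BN statistics that we use are
\[
\hat\mu_P=\frac1n\sum_{i=1}^nX_i,\qquad
\hat\mu_Q=\frac1m\sum_{j=1}^mY_j,\qquad
\hat\sigma_Q^2=\frac1m\sum_{j=1}^m\|Y_j-\hat\mu_Q\|^2 .
\]
For a deterministic $\lambda$, the blend $\mu_{\mathrm{TTA}}(\lambda)=\lambda\hat\mu_P+(1-\lambda)\hat\mu_Q$ satisfies
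\begin{equation}\label{eq:mse}
\E\|\mu_{\mathrm{TTA}}(\lambda)-\mu_Q\|^2=\lambda^2\Big(\|\Delta_\mu\|^2+\frac{\sigma_P^2}{n}\Big)+(1-\lambda)^2\frac{\sigma_Q^2}{m}.
\end{equation}
Its minimum over $\lambda$ is the oracle error $E^*(P,Q)$, given by
\begin{equation}\label{eq:oracle}
\frac1{E^*(P,Q)}=\frac{1}{\|\Delta_\mu\|^2+\sigma_P^2/n}+\frac m{\sigma_Q^2}.
\end{equation}
The objective in~\citep{kimura} contains an additional skewness term.
Since Eq.~\eqref{eq:mse} is exact, that term cannot improve a deterministic weight.
When the third cumulants $\kappa_{3,P},\kappa_{3,Q}$ vanish, the weight of~\citep{kimura}, taken with population variances, attains $E^*$.

We assume that both variances lie in a known interval, which after scaling is $[w,1]$ with $w\in(0,1]$.
Let $\mathcal{Q}_w$ be the set of all laws on $\mathbb{R}^d$ with variance in $[w,1]$.
A \emph{rule} $\hat\mu$ is any measurable function of the $n+m$ observations, and it may depend on $n,m,d,w$.
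Its price and the minimax price are
\[
C(\hat\mu)=\sup_{P,Q\in\mathcal{Q}_w}\frac{\E\|\hat\mu-\mu_Q\|^2}{E^*(P,Q)},\qquad C^*_{n,m}=\inf_{\hat\mu}C(\hat\mu).
\]
Throughout, $w$ is fixed and
\[
L=\ln(n/m),\qquad x=L/m .
\]
Unless stated otherwise, limits are taken as $n/m\to\infty$ and are uniform in $m\ge1$ and $d\ge1$.

\section{Main Results}
The minimax price is expressed through the rate function
\begin{equation}\label{eq:J}
J(t,v)=\int_0^1\frac{zt}{(1-z)v+z+z(1-z)t}\,dz,\qquad t>0,\ v\ge0 .
\end{equation}
For each $v$, the map $J(\cdot,v)$ is an increasing bijection of $(0,\infty)$, and we denote its inverse by $T(\cdot,v)$.
Put $T=T(x,w)$ and
\[
G_{n,m}=\frac{c_m\,m\,T}{w},\qquad
c_m=\sup_{\xi>0}\frac{\xi^2}{(1+\xi^m)^2}=\frac{(m-1)^{2-2/m}}{m^2},
\]
with $c_1=1$.
Note that $1/4\le c_m\le1$ and that $c_m\to1$ as $m\to\infty$.
We first show that no rule has a price asymptotically below $G_{n,m}$, then construct a rule that attains it, and finally examine which moments matter.

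\subsection{Lower Bound for BN TTA}
Given $\Delta>0$, let $r>\Delta$ be the unique solution of $(r-\Delta)(\Delta+1/r)=w$.
Define two laws on $\{r,-1/r\}$ by
\begin{equation}\label{eq:pair}
Q_0(\{r\})=\frac1{1+r^2},\qquad \frac{dQ_1}{dQ_0}(y)=1+\Delta y .
\end{equation}
Then $Q_0$ has mean $0$ and variance $1$, and $Q_1$ has mean $\Delta$ and variance $w$.
This pair minimizes relative entropy under those moment constraints.
The next lemma is Theorem~2 of Nishiyama and Sason~\citep{nishiyama} in integral form, and we reproduce their argument in the appendix.

\begin{lemma}\label{lem:kl}
If a law $\nu_0$ on $\mathbb{R}$ has mean $0$ and variance at most $1$, and $\nu_1$ has mean at least $\Delta>0$ and variance at most $v$, then $\KL(\nu_1\|\nu_0)\ge J(\Delta^2,v)$.
Moreover, $\KL(Q_1\|Q_0)=J(\Delta^2,w)$.
\end{lemma}

For $w=1$ and $\Delta=2\sinh(h/2)$, we have $r=e^{h/2}$, and the likelihood ratio in Eq.~\eqref{eq:pair} takes the values $e^{\pm h}$.
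Hence
\begin{equation}\label{eq:closed}
J\big(4\sinh^2(h/2),1\big)=h\tanh(h/2).
\end{equation}

\begin{theorem}\label{thm:lower}
We have $C^*_{n,m}\ge(1-o(1))\,G_{n,m}$.
The bound remains valid when $P$ and $Q$ are restricted to laws with two atoms.
For $d=1$, it also remains valid when they are restricted to laws with at most four atoms whose third cumulants $\kappa_{3,P},\kappa_{3,Q}$ equal any prescribed values, known to the rule.
\end{theorem}

Under $Q_0$, a rule that competes with the oracle must stay near the training mean except on an event of probability about $m/n$.
It then also stays there under $Q_1$, unless $m\,\KL(Q_1\|Q_0)$ reaches about $L$.
Thus $T$ is roughly the largest squared shift that the rule is forced to overlook.

\begin{remark}
The two-point argument uses only the mean and variance of $P$, so for $w=1$ we may take $P=Q_0$.
The hard problem is then to distinguish no shift at all from an exchange of the proportions of two classes.
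\end{remark}

\begin{remark}
With $\kappa_{3,P}=\kappa_{3,Q}=0$, the theorem bounds the ratio to the error of the weight in~\citep{kimura} itself.
All the laws involved have bounded support, although the bound on the support is not uniform.
Uniform moment bounds are treated in Proposition~\ref{prp:moments}.
\end{remark}

\subsection{A Matching Weight for BN TTA}
For $a,b>0$, consider the data-driven weight
\begin{equation}\label{eq:rule}
\hat\lambda=\min\left\{1,\frac{\tau}{\|\hat\mu_Q-\hat\mu_P\|}\right\},\qquad \tau^2=a+b\,\hat\sigma_Q^2 .
\end{equation}
Then $\mu_{\mathrm{TTA}}(\hat\lambda)$ is the projection of $\hat\mu_P$ onto the ball of radius $\tau$ around $\hat\mu_Q$.
This is soft thresholding, as in~\citep{bickel,donoho,armstrong}, with a threshold that is only partly studentized.
To calibrate it, we show that a large error of the batch mean is unlikely unless the batch variance is also large.

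\begin{lemma}\label{lem:deviation}
Let $\sigma_Q^2\le1$, $y>0$, $v\ge0$ and $0<\theta\le1/10$.
If $\theta m\ge1$ and $\theta^3my^2\ge4v$, then in every dimension
\begin{multline*}
\Prob\big(y\le\|\hat\mu_Q-\mu_Q\|\le(1+\theta)y,\ \hat\sigma_Q^2\le v\big)\\
\le2\exp\Big\{-(1-\theta)\,m\,J\big((1-6\theta)y^2,\ (1+2\theta)v+10\theta y^2\big)\Big\}.
\end{multline*}
\end{lemma}

The exponent is the rate function of the lower bound, and the prefactor depends on neither $m$ nor $d$.
This suggests the squared threshold $T(x,\hat\sigma_Q^2)$.
The function $T(x,\cdot)$ turns out to be concave, so we can replace it by its tangent at $w$.
The expectation of the resulting squared threshold is controlled by $\sigma_Q^2$ alone, even though $\hat\sigma_Q^2$ need not concentrate.

\begin{theorem}\label{thm:upper}
Fix $\eta\in(0,1]$, and use the weight~\eqref{eq:rule} with
\[
a=c_mT(\alpha+\eta),\qquad b=\frac{c_mT(1-\alpha+\eta)}{w},\qquad
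\alpha=1-\frac{w\,\partial_vT(x,w)}{T}.
\]
Then $C(\mu_{\mathrm{TTA}}(\hat\lambda))\le(1+2\eta+o(1))\,G_{n,m}$.
Consequently,
\[
C^*_{n,m}=(1+o(1))\,G_{n,m}.
\]
\end{theorem}

\begin{corollary}\label{cor:regimes}
As $n/m\to\infty$, the price $C^*_{n,m}$ has exact order $m\{(n/m)^{1/m}-1\}$.
More precisely, the following hold.
\begin{enumerate}
\item[(i)] If $w=1$, then $C^*_{n,m}\sim2L\,c_m\sinh(h)/h$, where $h>0$ solves $h\tanh(h/2)=L/m$.
\item[(ii)] If $m/L\to0$, then $C^*_{n,m}\sim c_m\,m\,(n/m)^{1/m}/w$.
\item[(iii)] If $m/L\to\infty$ and $w<1$, then $C^*_{n,m}\sim \dfrac{(1-w)^2}{w(1-w+w\ln w)}\,L$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $w=1$, the price is asymptotic to $n$ when $m=1$, to $\sqrt{n/8}$ when $m=2$, and to about $2.89L$ when $m\sim L$.
It is asymptotic to the Gaussian value $2L$ if and only if $m/L\to\infty$.
\end{remark}

\begin{remark}
For $w=1$, implicit differentiation gives
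\[
1-\alpha=\frac{h\cosh h-\sinh h}{(\cosh h-1)(\sinh h+h)},
\]
which tends to $1/3$ as $h\to0$.
For large batches and small $\eta$, the threshold thus gives weight $2/3$ to the known variance and $1/3$ to the batch variance.
The same weights appear in an exponential inequality of Delyon~\citep{delyon}.
\end{remark}

\subsection{Roles of the Batch Variance and of Higher Moments}
In the scalar Gaussian model with known variances, the two sample means are sufficient.
Without normality, reducing the test batch to its mean forfeits the entire benefit of blending, as measured by the price.

\begin{proposition}\label{prp:mean_only}
For all $n,m,d,w$, the smallest price among rules of the form $f(X_1,\dots,X_n,\hat\mu_Q)$ is exactly $1+n/(mw)$.
It is attained by $\hat\mu_Q$.
\end{proposition}

This holds even for $w=1$, where there is no variance to estimate.
The role of $\hat\sigma_Q^2$ in Eq.~\eqref{eq:rule} is to distinguish a shift of the whole batch from a few extreme activations.

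The analysis in~\citep{kimura} assumes four moments.
A uniform bound on a higher moment reduces the exponent of the price, but the transition still occurs when $m$ is of order $L$.

\begin{proposition}\label{prp:moments}
Fix $p>2$ and $B>1$, and restrict $P,Q\in\mathcal{Q}_w$ by $\E\|X_1-\mu_P\|^p\le B^p$ and $\E\|Y_1-\mu_Q\|^p\le B^p$.
For all sufficiently large $n/m$, the minimax price over this class lies between two positive multiples of
\[
m\big\{(n/m)^{2/(pm)}-1\big\},
\]
with constants depending only on $w,p,B$.
\end{proposition}

\section{Concluding Remarks}
\subsection{Comparison with Existing Results}\label{sec:comparison}
The closest criterion is the adaptation regret of Armstrong, Kline and Sun~\citep{armstrong}, who study it in a normal model and treat the limit of a very precise restricted estimator in their Appendix~C.3.
Corollary~\ref{cor:regimes} determines when the Gaussian constant survives without normality.
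Proposition~\ref{prp:mean_only} shows that, even then, Gaussian rules with fixed thresholds do not attain it.
The corollary also shows that the single-source conclusion of~\citep{chakraborty} depends on its tail assumption.

It is known that noise tails affect ideal thresholding~\citep{averkamp}, and that with one observation per coordinate and only a finite variance, sparsity does not improve the minimax rate~\citep{comminges}.
The latter is the analogue of our case $m=1$.
Peng, Prasadan and Neykov~\citep{peng} treat constrained finite-variance estimation at the other extreme, where the sample is sufficiently large.
Our formula covers all batch sizes, with the sharp constant.

For one scalar sample with variance at most one, van Parys and Zwart~\citep{vanparys} show that the optimal exponent for an error exceeding $\Delta$ is $\frac12\ln(1+\Delta^2)$.
At error probability $m/n$, this corresponds to the squared margin $(n/m)^{2/m}-1$, whose exponent is twice ours.
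The difference arises because their problem requires a small error probability under every distribution, whereas ours requires it only when the shift is small.

\subsection{Broader Implications}
The proofs use no property of neural networks, so they apply whenever a large, possibly biased sample is combined with a small unbiased one.
They concern the worst case, and the least favorable laws lie on a line.
They do not preclude a smaller price when the covariance has a large effective dimension, as in~\citep{blanchard}.
They also leave open the sharp constant under the moment bound of Proposition~\ref{prp:moments}, where skewness may play a role.

\subsection{Conclusion}
Under variance constraints alone, the oracle blend of BN means can be approached within the factor $(1+o(1))G_{n,m}$ and no closer.
The mean of the test batch is not enough to achieve this factor, while its mean and variance together are.
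No further statistic of the data improves the leading constant.

\appendix
\section{Proofs}
The letters $c$ and $K$ denote positive constants that may change between occurrences.
They depend only on the parameters held fixed in each proof, and never on $n,m,d,P,Q$.
Laws on $\mathbb{R}$ are identified with laws on the first coordinate axis of $\mathbb{R}^d$.

\begin{proof}[Proof for Lemma~\ref{lem:kl}]
Since $J$ increases in $t$, we may assume that $\nu_1$ has mean exactly $\Delta$.
Let $f_0,f_1$ be densities of $\nu_0,\nu_1$ with respect to a common measure, and put $g_z=(1-z)f_1+zf_0$.
Integrating the pointwise identity $f_1\ln(f_1/f_0)-f_1+f_0=\int_0^1z(f_1-f_0)^2g_z^{-1}\,dz$ gives
\[
\KL(\nu_1\|\nu_0)=\int_0^1z\left(\int\frac{(f_1-f_0)^2}{g_z}\right)dz .
\]
The density $g_z$ has mean $(1-z)\Delta$ and variance at most $(1-z)v+z+z(1-z)\Delta^2$.
By the Cauchy--Schwarz inequality,
\begin{align*}
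\Delta^2&=\left(\int\{y-(1-z)\Delta\}(f_1-f_0)\right)^2\\
&\le\{(1-z)v+z+z(1-z)\Delta^2\}\int\frac{(f_1-f_0)^2}{g_z},
\end{align*}
which proves the bound.
On a two-point space, the functions $y-(1-z)\Delta$ and $(f_1-f_0)/g_z$ are proportional, because both have mean zero under $g_z$.
Hence equality holds for $Q_0,Q_1$ and $v=w$.
\end{proof}

We next collect the properties of the rate function.

\begin{lemma}\label{lem:J}
The following hold.
\begin{enumerate}
\item[(a)] $J(t,w)=\ln t+o(1)$ as $t\to\infty$. Moreover, $e^x-1\le T(x,w)\le K(e^x-1)$ for all $x>0$, and $T(x,w)\sim e^x$ as $x\to\infty$.
\item[(b)] $\partial\ln J(t,v)/\partial\ln t\ge(1+v)/(1+v+t)$.
\item[(c)] For each $\eta\in(0,1)$ there is $c>0$ such that, for all $t>0$,
\[
J(t,w)-J((1-\eta)t,w)\ge c\min\{J(t,w),1\}.
\]
\item[(d)] $T(x,\cdot)$ is increasing and concave on $[0,\infty)$, and differentiable on $(0,\infty)$. The number $\alpha$ in Theorem~\ref{thm:upper} lies in $[0,1]$ and tends to $1$ as $x\to\infty$.
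\end{enumerate}
\end{lemma}

\begin{proof}
The integrand in Eq.~\eqref{eq:J} decreases in $v$, and increases from $0$ to $1/(1-z)$ as $t$ runs through $(0,\infty)$.
This justifies the definition of $T$ and shows that it increases in $v$.

(a) We have $J(t,1)\le J(t,w)\le J(t,0)=\ln(1+t)$, and $J(t,1)=\ln t+o(1)$ by Eq.~\eqref{eq:closed}.
This gives the lower bound on $T$ and both asymptotic statements.
As $t\to0$,
\begin{equation}\label{eq:small}
\frac{J(t,w)}t\to\int_0^1\frac{z\,dz}{(1-z)w+z}=\frac{1-w+w\ln w}{(1-w)^2},
\end{equation}
where the value is $1/2$ for $w=1$.
Thus the continuous function $T(x,w)/(e^x-1)$ has finite limits at $0$ and $\infty$, and is bounded.

(b) Let $D$ be the denominator in Eq.~\eqref{eq:J}.
Applying $t\partial_t$ multiplies the integrand by $\{(1-z)v+z\}/D$.
This factor is at least $(1+v)/(1+v+t)$, because $z(1-z)(1+v)\le(1-z)v+z$.

(c) By (a), the difference tends to $-\ln(1-\eta)>0$, so the claim holds for $t$ above some $t_0$.
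For $t\le t_0$, part (b) gives $J((1-\eta)t,w)\le(1-\eta)^{1/(1+t_0)}J(t,w)$.

(d) Write $J(t,v)=F(v/t,1/t)$, where
\[
F(s_1,s_2)=\int_0^1\frac{z\,dz}{(1-z)s_1+zs_2+z(1-z)}
\]
is convex.
Let $t_i=T(x,v_i)$ for $i=1,2$, and let $(t,v)=\sum_i\beta_i(t_i,v_i)$ be a convex combination.
Then $(v/t,1/t)$ is the convex combination of the points $(v_i/t_i,1/t_i)$ with weights $\beta_it_i/t$.
Hence $J(t,v)\le x$, that is, $T(x,v)\ge t$, which proves concavity.
Differentiability follows from the implicit function theorem.
Monotonicity gives $\alpha\le1$.
The tangent at $w$ takes the value $\alpha T$ at $v=0$, so $\alpha T\ge T(x,0)=e^x-1$, and (a) finishes the proof.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
Let $P$ be uniform on $\{\pm\sqrt w\}$, and let $Q_0,Q_1$ be as in Eq.~\eqref{eq:pair}, with $\Delta$ chosen below independently of the rule.
Write $\Prob_i,\E_i$ for probability and expectation under $(P,Q_i)$.
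Given a rule $\hat\mu$, let $C$ be the larger of its two ratios to the oracle error.
By Eq.~\eqref{eq:oracle},
\begin{equation}\label{eq:two}
\E_0\|\hat\mu\|^2\le\frac{Cw}n,\qquad \E_1\|\hat\mu-\Delta\|^2\le\frac{Cw}m .
\end{equation}
Put $\pi_i=Q_i(\{r\})$.
The equation defining $r$ shows that the likelihood ratio takes the values $1+r\Delta$ and $w/(1+r\Delta)$, and that
\begin{equation}\label{eq:r}
\Delta<r\le\Delta+\frac1\Delta,\qquad 1-\pi_1\le\frac{w}{1+r\Delta}\le\frac1{\Delta^2}.
\end{equation}
By passing to subsequences, it suffices to treat $m\to\infty$ and constant $m$.

\emph{Case 1: $m\to\infty$.}
Fix $\eta\in(0,1)$, take $\Delta^2=(1-\eta)T$, and put $M=\min\{L,m\}$, so that $M\to\infty$.
Let $\Lambda=\sum_j\ln(1+\Delta Y_j)$ be the log-likelihood ratio.
Lemmas~\ref{lem:kl} and~\ref{lem:J}(c) give $\E_1\Lambda\le L-c'M$ for a constant $c'>0$.
The inequality $y\ln^2y\le(y-1)^2$ yields
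\[
\operatorname{Var}_1\ln(1+\Delta Y_1)\le\E_0(\Delta Y_1)^2=\Delta^2 .
\]
By Eq.~\eqref{eq:r}, this variance is also at most $\Delta^{-2}\ln^2\{(2+\Delta^2)^2/w\}$, which is bounded for $\Delta\ge1$.
With Lemma~\ref{lem:J}(a), we obtain $\operatorname{Var}_1\Lambda\le Km\min\{x,1\}=KM$.
Chebyshev's inequality gives $\Prob_1(\Lambda>L-c'M/2)\to0$.

Suppose that $C\le m\Delta^2/w$.
Then Eq.~\eqref{eq:two} gives $\Prob_0(\|\hat\mu\|\ge\eta\Delta)\le\eta^{-2}e^{-L}$, and a change of measure gives
\[
\Prob_1(\|\hat\mu\|\ge\eta\Delta)\le\eta^{-2}e^{-c'M/2}+\Prob_1(\Lambda>L-c'M/2)\to0 .
\]
Hence $\E_1\|\hat\mu-\Delta\|^2\ge(1-o(1))(1-\eta)^2\Delta^2$.
Whether or not the supposition holds, we conclude that $C\ge(1-o(1))(1-\eta)^3mT/w$.
Since $c_m\le1$ and $\eta$ is arbitrary, the claim follows.

\emph{Case 2: $m$ is constant.}
Now $x\to\infty$.
Fix $\xi>0$ and take $\Delta^2=\xi^2e^x$.
By Eq.~\eqref{eq:r}, $\pi_1\to1$ and $e^x\pi_0\to\xi^{-2}$.
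Conditionally on $Y_1=\dots=Y_m=r$, the rule has the same law under $\Prob_0$ and $\Prob_1$.
Minkowski's inequality for this conditional law and Eq.~\eqref{eq:two} give
\[
\Delta\le\sqrt{\frac{Cw}{n\pi_0^m}}+\sqrt{\frac{Cw}{m\pi_1^m}}=\sqrt{\frac{Cw}m}\,\big(\xi^m+1+o(1)\big).
\]
Thus $C\ge(1-o(1))(me^x/w)\,\xi^2/(1+\xi^m)^2$.
Since $T\sim e^x$ and $\xi$ is arbitrary, the claim follows.

\emph{Prescribed third cumulants.}
Fix $n,m$ and the rule.
Let $\nu$ be one of $P,Q_0,Q_1$, with atoms $y_1<y_3$ and mean $y_2$.
Let $\varphi_1,\varphi_2,\varphi_3$ be the quadratic Lagrange basis at these three points.
For $z\notin[y_1,y_3]$ and $\zeta\ge0$, put
\[
\nu'=\nu+\zeta\Big(\delta_z-\sum_{i=1}^3\varphi_i(z)\delta_{y_i}\Big).
\]
The mass, mean and variance are unchanged, and the third cumulant changes by $\zeta\prod_i(z-y_i)$.
Let $z$ tend to $+\infty$ or $-\infty$ according to the sign of the required change, and choose $\zeta=O(|z|^{-3})$ to produce that change exactly.
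The mass at $y_2$ is nonnegative because $\varphi_2(z)<0$, and the masses at $y_1,y_3$ change by $O(1/|z|)$.
So, for any $\gamma>0$ and large $|z|$, $\nu'$ is a probability law with $\nu'\ge(1-\gamma)\nu$.
Replacing all three laws in this way preserves the targets and the oracle errors, and each new risk is at least $(1-\gamma)^{n+m}$ times the old one.
Letting $\gamma\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:deviation}]
Assume $\mu_Q=0$, and call the event in the statement $A$.
Let $k=\lfloor\theta m\rfloor\ge\theta m/2$, and let $U$ and $W$ be the means of the first $k$ and the last $m-k$ observations.
Given the unordered sample, $U$ is a mean of $k$ draws without replacement, so the conditional expectation of $\|U-\hat\mu_Q\|^2$ is at most $\hat\sigma_Q^2/k$.
On $A$, this is at most $2v/(\theta m)\le\theta^2y^2/2$.
Since $A$ depends only on the unordered sample, Markov's inequality gives
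\[
\Prob(A)\le2\Prob(A'),\qquad A'=A\cap\{\|U-\hat\mu_Q\|\le\theta y\}.
\]
Let $u=U/\|U\|$, with any fixed unit vector if $U=0$, and put $Z_j=\langle u,Y_j\rangle$ for $j>k$.
On $A'$ we have $\|W-\hat\mu_Q\|=\frac k{m-k}\|U-\hat\mu_Q\|\le\theta y$, and hence $\langle u,W\rangle\ge\|U\|-\|U-W\|\ge(1-3\theta)y$.
Also $m^{-1}\sum_j\|Y_j\|^2=\hat\sigma_Q^2+\|\hat\mu_Q\|^2$.
Therefore $A'$ is contained in the event $H$ that
\[
\frac1{m-k}\sum_{j>k}Z_j\ge(1-3\theta)y
\quad\text{and}\quad
\frac1{m-k}\sum_{j>k}Z_j^2\le\frac{v+(1+\theta)^2y^2}{1-\theta}.
\]

Now fix $Y_1,\dots,Y_k$.
The $Z_j$ are then i.i.d.\ with a law $\nu_0$ of mean $0$ and variance at most $1$.
We use the conditioning argument of Csisz\'ar~\citep{csiszar}.
Suppose that $H$ has probability $q>0$, and let $\nu$ be the joint law of the $Z_j$ given $H$.
By symmetry, all its marginals equal one law $\nu_1$.
Superadditivity of relative entropy with respect to a product measure gives
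\[
-\ln q=\KL\big(\nu\,\|\,\nu_0^{\otimes(m-k)}\big)\ge(m-k)\KL(\nu_1\|\nu_0).
\]
The definition of $H$ shows that $\nu_1$ has mean at least $(1-3\theta)y$ and variance at most
\[
\frac{v+(1+\theta)^2y^2}{1-\theta}-(1-3\theta)^2y^2\le(1+2\theta)v+10\theta y^2 .
\]
Apply Lemma~\ref{lem:kl}, use $(1-3\theta)^2\ge1-6\theta$ and $m-k\ge(1-\theta)m$, and average over $Y_1,\dots,Y_k$.
\end{proof}

The next lemma reduces the price of the rule~\eqref{eq:rule} to the single quantity
\[
N(Q)=\E\big(\|\hat\mu_Q-\mu_Q\|-\tau\big)_+^2 .
\]

\begin{lemma}\label{lem:reduction}
Let $\Gamma=m(a+bw)/w$, and suppose that $\Gamma\to\infty$ and $n/m\to\infty$.
Uniformly over $P,Q\in\mathcal{Q}_w$ with $N(Q)\le ae^{-L}$,
\[
\E\|\mu_{\mathrm{TTA}}(\hat\lambda)-\mu_Q\|^2\le(1+o(1))\,\Gamma\,E^*(P,Q).
\]
\end{lemma}

\begin{proof}
Denote the left side by $\mathcal{R}$, and put $\rho^2=\|\Delta_\mu\|^2+\sigma_P^2/n\ge w/n$.
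The estimate lies within $\tau$ of $\hat\mu_Q$, and $\E\tau^2\le a+b\sigma_Q^2\le\Gamma\sigma_Q^2/m$.
Hence $\mathcal{R}\le(1+\sqrt\Gamma)^2\sigma_Q^2/m$.
If $\rho^2\ge\sqrt\Gamma\,\sigma_Q^2/m$, then Eq.~\eqref{eq:oracle} gives
\[
\mathcal{R}/E^*\le(1+\Gamma^{-1/2})(1+\sqrt\Gamma)^2 .
\]
Otherwise, let $\Pi$ be the projection onto the ball of radius $\tau$ around $\hat\mu_Q$.
It is $1$-Lipschitz, so
\[
\|\Pi\hat\mu_P-\mu_Q\|\le\|\hat\mu_P-\mu_Q\|+\|\Pi\mu_Q-\mu_Q\|
=\|\hat\mu_P-\mu_Q\|+(\|\hat\mu_Q-\mu_Q\|-\tau)_+ .
\]
Thus $\sqrt{\mathcal{R}}\le\rho+\sqrt{N(Q)}$.
Since $N(Q)\le am/n\le\Gamma w/n$,
\[
\frac{\mathcal{R}}{E^*}=\frac{\mathcal{R}}{\rho^2}+\frac{m\mathcal{R}}{\sigma_Q^2}
\le(1+\sqrt\Gamma)^2+\big(\Gamma^{1/4}+\sqrt{\Gamma m/n}\big)^2 .
\]
Both bounds equal $(1+o(1))\Gamma$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:upper}]
Here $\Gamma=(1+2\eta)G_{n,m}\ge L/4\to\infty$.
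By Lemma~\ref{lem:reduction}, it suffices to show that eventually $N(Q)\le ae^{-L}$ for all $Q\in\mathcal{Q}_w$.
The final assertion then follows from Theorem~\ref{thm:lower}, since $\eta$ is arbitrary.
Assume $\mu_Q=0$.
By passing to subsequences, we may suppose that $x\to\infty$ or that $x$ is bounded.

\emph{Case 1: $x\to\infty$.}
By Lemma~\ref{lem:J}, $a\sim(1+\eta)c_me^x$ and $b\ge\eta a/2\to\infty$.
Put $\theta=b^{-1/4}$ and $k=m-\lfloor m\theta^2\rfloor$, so that eventually $k\ge1$.
On the event $\|\hat\mu_Q\|>\tau$, we have $\hat\sigma_Q^2\le\|\hat\mu_Q\|^2/b$.
Hence at most $m/(b\theta^2)=m\theta^2$ indices satisfy $\|Y_j-\hat\mu_Q\|>\theta\|\hat\mu_Q\|$, and at least $k$ indices satisfy $\|Y_j\|\ge(1-\theta)\|\hat\mu_Q\|$.
Since $\tau\ge\sqrt a$ and $\sup_{t\ge1}(t-1)^2t^{-2k}=c_k^k$,
\[
(\|\hat\mu_Q\|-\tau)_+^2\le c_k^ka^{1-k}\|\hat\mu_Q\|^{2k}\,\mathbf{1}_{\{\|\hat\mu_Q\|>\tau\}}
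\le\frac{c_k^ka^{1-k}}{(1-\theta)^{2k}}\sum_{|S|=k}\prod_{j\in S}\|Y_j\|^2,
\]
where $S$ ranges over subsets of $\{1,\dots,m\}$.
Each product has expectation at most $1$, and $\binom mk\le(e/\theta^2)^{m\theta^2}$.
Therefore
\[
\left(\frac{N(Q)}a\right)^{1/m}\le\frac{(e/\theta^2)^{\theta^2}\,a^{\theta^2}}{(1-\theta)^2}\cdot\frac{c_k^{k/m}}{a}.
\]
The first factor tends to $1$, because $\theta\to0$ and $\theta^2\ln a\to0$.
Moreover, $c_k^{k/m}/c_m\to1$.
Indeed, either $k=m$, or $m\ge\theta^{-2}$ and $k\ge(1-\theta^2)m$, in which case both $c_k$ and $c_m$ are $1+o(1)$.
The right side is thus $(1+o(1))e^{-x}/(1+\eta)$, which is eventually at most $e^{-x}$.
This gives $N(Q)\le ae^{-L}$.

\emph{Case 2: $x\le x_0$.}
Now $m\to\infty$ and $c_m\to1$, and constants may depend on $w,\eta,x_0$.
By Lemma~\ref{lem:J}, each of $T,a,b$ lies between $cx$ and $Kx$.
The tangent $\ell(v)=T\{\alpha+(1-\alpha)v/w\}$ satisfies
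\[
T(x,v)\le\ell(v)\le T\cdot(1+v/w)\le K(1+v),\qquad v\ge0 .
\]
It follows that eventually, for all $v\ge0$,
\begin{equation}\label{eq:tangent}
a+bv\ge c_m(1+\eta)\ell(v)\ge(1+\eta/2)\,T(x,v).
\end{equation}
Since $T(x,v)\le K(1+v)$, Lemma~\ref{lem:J}(b) provides a constant $\gamma>0$ such that, for all $v\ge0$,
\begin{equation}\label{eq:gain}
t\ge(1+\eta/4)\,T(x,v)\quad\Longrightarrow\quad J(t,v)\ge(1+3\gamma)x .
\end{equation}
As $b$ is bounded, we can fix $\theta\in(0,1/10]$ such that $(1-\theta)(1+3\gamma)\ge1+2\gamma$ and
\begin{equation}\label{eq:theta}
(1+\eta/4)\big\{(1+2\theta)(1+\theta)^2+10\theta b\big\}\le(1-6\theta)(1+\eta/2).
\end{equation}
For integers $i\ge0$, define
\begin{align*}
y_i&=(1+\theta)^i\sqrt a, & v_i&=(y_{i+1}^2-a)/b,\\
t_i&=(1-6\theta)y_i^2, & v_i'&=(1+2\theta)v_i+10\theta y_i^2 .
\end{align*}
The event $\|\hat\mu_Q\|>\tau$ is covered by the events $A_i=\{y_i\le\|\hat\mu_Q\|\le y_{i+1},\ \hat\sigma_Q^2\le v_i\}$.
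Since $v_i\le2y_i^2/b$ and $mb\ge cL\to\infty$, Lemma~\ref{lem:deviation} eventually applies to all $i$ at once.
It gives
\[
\Prob(A_i)\le2e^{-mI_i},\qquad I_i=(1-\theta)J(t_i,v_i').
\]

We bound $I_i$ in two ways.
First, $a+bv_i'\le\{(1+2\theta)(1+\theta)^2+10\theta b\}y_i^2$.
Eqs.~\eqref{eq:tangent} and~\eqref{eq:theta} then give $t_i\ge(1+\eta/4)T(x,v_i')$, so that $I_i\ge(1+2\gamma)x$ by Eq.~\eqref{eq:gain}.
Second, $v_i'+t_i\le K_1t_i/x$ for a constant $K_1$, because $b\ge cx$ and $x\le x_0$.
Restricting the integral~\eqref{eq:J} to $z\ge1/2$ gives
\[
J(t_i,v_i')\ge\int_{1/2}^1\frac{t_i/2}{1+(1-z)K_1t_i/x}\,dz=\frac{x}{2K_1}\ln\Big(1+\frac{K_1t_i}{2x}\Big).
\]
Since $t_i/x\ge c(1+\theta)^{2i}$, we obtain $I_i\ge(ci-K)x$.
A convex combination of the two bounds, with a small fixed weight on the second, yields $I_i\ge(1+\gamma+ci)x$ for all $i$, with a smaller $c>0$.
Consequently, for large $L$,
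\[
N(Q)\le\sum_{i\ge0}y_{i+1}^2\Prob(A_i)\le2ae^{-(1+\gamma)L}\sum_{i\ge0}(1+\theta)^{2i+2}e^{-ciL}\le ae^{-L}. \qedhere
\]
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:regimes}]
The order and (ii) follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:J}(a), since $e^x=(n/m)^{1/m}$.
For (i), Eq.~\eqref{eq:closed} gives $T/x=4\sinh^2(h/2)/\{h\tanh(h/2)\}=2\sinh(h)/h$.
Statement (iii) follows from Eq.~\eqref{eq:small}.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:mean_only}]
By Eq.~\eqref{eq:oracle}, the price of $\hat\mu_Q$ is $1+n/(mw)$.
Conversely, let $f$ have finite price $C$.
Let $P$ be uniform on $\{\pm\sqrt w\}$, write $X=(X_1,\dots,X_n)$, and let $\bar\varepsilon$ be the mean of $m$ independent uniform signs $\varepsilon_j$, independent of $X$.
When $Q$ is the law of $t+\varepsilon_1$, the risk is at most $C/m$.
Hence, for large $t$,
\begin{equation}\label{eq:follow}
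\E\|f(X,t+\bar\varepsilon)\|^2\ge\big(t-\sqrt{C/m}\big)^2 .
\end{equation}

We now construct a centered law that can imitate this batch mean with one observation.
For $\pi\in[0,1/m)$, put $g=\pi mt/(1-\pi m)$.
Let $Y$ equal $-g$ with probability $1-\pi$, and otherwise be distributed as $m(t+\bar\varepsilon)+(m-1)g$.
Its mean is $0$, and its variance is
\[
(1-\pi)g^2+\pi\big\{(mt+(m-1)g)^2+m\big\}.
\]
This varies continuously from $0$ to $\infty$ with $\pi$, so we can choose $\pi$ to make it equal to $1$.
Then $\pi\le(mt)^{-2}$, so $g\to0$ and $\pi m^2t^2\to1$ as $t\to\infty$.
With probability $m\pi(1-\pi)^{m-1}$, exactly one test observation comes from the second component, and in that case $\hat\mu_Q$ is distributed as $t+\bar\varepsilon$.
By Eq.~\eqref{eq:follow}, the risk is at least
\[
m\pi(1-\pi)^{m-1}\big(t-\sqrt{C/m}\big)^2\to\frac1m .
\]
Since $1/E^*=n/w+m$ for this pair, $C\ge1+n/(mw)$.
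\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:moments}]
The quantity $m(e^{2x/p}-1)$ has order $L$ when $x$ is bounded above, and order $me^{2x/p}$ when $x$ is bounded away from zero.

\emph{Upper bound.}
For $x\le1$, Theorem~\ref{thm:upper} gives a price of order $L$.
For $x>1$, use the rule~\eqref{eq:rule} with $a=b=K_2e^{2x/p}$, where $K_2\ge8$, and assume $\mu_Q=0$.
On the event $\|\hat\mu_Q\|>\tau$, we have $\|\hat\mu_Q\|^2>a$ and $\hat\sigma_Q^2\le\|\hat\mu_Q\|^2/a$.
Thus at least $k=m-\lfloor4m/a\rfloor\ge1$ indices satisfy $\|Y_j\|\ge\|\hat\mu_Q\|/2$, and
\[
\|\hat\mu_Q\|^2\le a^{1-pk/2}\|\hat\mu_Q\|^{pk}\le2^{pk}a^{1-pk/2}\sum_{|S|=k}\prod_{j\in S}\|Y_j\|^p .
\]
Taking expectations and using $a^{1/a}\le2$, we obtain
\[
N(Q)\le2^m(2B)^{pm}a^{1-pm/2+2pm/a}\le a\big\{2(8B)^pa^{-p/2}\big\}^m\le ae^{-L}
\]
for a large enough constant $K_2$.
Lemma~\ref{lem:reduction} gives a price of order $ma$.

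\emph{Lower bound.}
Let $\varepsilon$ be a uniform sign, and let $P$ be its law.
Consider the pair~\eqref{eq:pair} with $1$ in place of $w$.
As $\Delta\to0$, we have $r\to1$, and both $p$th absolute central moments tend to $1<B^p$.
Hence there is $x_1>0$ such that, for $x\le x_1$, Case~1 of the proof of Theorem~\ref{thm:lower} with unit variances uses only laws of the restricted class.
It gives a price of at least $(1-o(1))mT(x,1)\ge(1-o(1))L$.

For $x>x_1$, put $\pi=e^{-x}$ and $\Delta=\gamma\pi^{-1/p}$, with a small constant $\gamma>0$.
Let $Q_1$ be the law of $\Delta+\varepsilon$, and let $Q_0=\pi Q_1+(1-\pi)\nu$, where $\nu$ is the law of
\[
\varepsilon\sqrt{1-\frac{\pi\Delta^2}{(1-\pi)^2}}-\frac{\pi\Delta}{1-\pi}.
\]
We have $\pi\Delta^p=\gamma^p$, $\pi\Delta^2\le\gamma^2$, $\pi\Delta\le\gamma$ and $1-\pi\ge1-e^{-x_1}$.
So for small $\gamma$, the law $Q_0$ is well defined, has mean $0$ and variance $1$, and is the law of a variable within $K\gamma$ of $\varepsilon$ in $L^p$ norm, with $K$ independent of $\gamma$.
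Fix $\gamma$ so small that $1+K\gamma\le B$.
Then $P,Q_0,Q_1$ belong to the restricted class, and $Q_0^{\otimes m}\ge\pi^mQ_1^{\otimes m}=(m/n)\,Q_1^{\otimes m}$.
A rule with price $C$ over this class therefore satisfies
\[
\E_1\|\hat\mu\|^2\le\frac nm\,\E_0\|\hat\mu\|^2\le\frac Cm,\qquad\E_1\|\hat\mu-\Delta\|^2\le\frac Cm .
\]
Minkowski's inequality gives $C\ge m\Delta^2/4=\gamma^2me^{2x/p}/4$, as required.
\end{proof}

\end{document}
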